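# Constrained min-max predictive control: arbitrary accuracy in polynomial time for fixed state dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Min-max predictive control is studied for linear systems with box-bounded additive disturbances, polytopic constraints, a positive definite quadratic cost and the usual terminal conditions. For every fixed state dimension $n$ and every $\alpha>0$, a control sequence whose worst-case cost is within a factor $1+\delta$ of the optimum is computed in time $\delta^{-(n-1)/2-\alpha}$ times a polynomial in the horizon and the length of the data. The closed loop satisfies the decrease inequality of the exact controller, with no approximation term. For $n\ge2$, exact evaluation of the worst-case cost is NP-hard. Under the strong exponential time hypothesis, the exponent $(n-1)/2$ is optimal for evaluating it to the additive accuracy used here. Key words: predictive control, robust control, min-max, approximation schemes.**

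## I. Introduction

A min-max predictive controller minimizes the largest cost that the disturbances can produce. For a quadratic cost and $q$ bounded disturbances over a horizon $N$, this max function involves $2^{qN}$ vertices.

Alamo, Muñoz de la Peña, Limon and Camacho [1], [2] obtained polynomial-time controllers by modifying the Hessian of the cost with respect to the disturbances. The modification overestimates the max function by at most $\sigma\varepsilon^2$, where $\varepsilon$ is the disturbance amplitude. The main theorem of [1] gives recursive feasibility and a cost decrease of $x^\top Qx-(\gamma+\sigma)\varepsilon^2$, where $\gamma$ is the constant for the exact controller.

In three of the four modifications in [1], $\sigma$ is dictated by the data. The fourth keeps a band of width $L$, at a cost proportional to $2^L$. Its error is at least twice the largest discarded entry in absolute value, because the added matrix is positive semidefinite. If the entries decay by a factor $\rho$ per sample, accuracy $\delta$ thus costs about $\delta^{-q/\log_2(1/\rho)}$. This exponent is unbounded as $\rho\to1$, even for second order plants.

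The later upper bounds [3], [4] have no adjustable accuracy, and semidefinite relaxation guarantees a constant factor [5]. Penalizing the disturbance gives a tractable controller with bounded $\ell_2$ gain [6], but changes the objective. Among related approximation schemes, [7] treats half-products, which are binary quadratic forms with a scalar chain structure. The scheme of [8] treats polynomial problems of bounded tree-width, with exponent equal to the tree-width plus one and constraints that hold approximately.

This paper strengthens the theorem of [1] in two ways.

- For fixed state dimension $n$, the original min-max problem is solved to any accuracy $\delta$ in polynomial time. The exponent of $1/\delta$ is arbitrarily close to $(n-1)/2$, whatever the poles and the number of disturbances. A conditional lower bound shows that this exponent is optimal for additive approximation of the max function.
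- The term $\sigma$ is removed from the decrease inequality by a controller that remembers its previous sequence. This part holds in every dimension.

The algorithm is a dynamic program with pruning, in the spirit of [9], [10]. A general convex function of $n$ variables needs on the order of $\delta^{-n/2}$ affine pieces (see [10]). One dimension is saved here because each scalar disturbance creates new pieces only along a hyperplane, much as in the arrangements used for fixed-rank maximization [11]. The geometric subroutine adapts ideas of Dudley [12] and of Arya, da Fonseca and Mount [13]. Keeping the shifted sequence as a fallback is an idea from suboptimal MPC [14].

Section II states the problem and Section III the lower bounds. The max function is approximated in Section IV and minimized in Section V. The main theorem appears in Section VI, followed by the conclusions. The longer proofs are in the appendix.

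## II. Min-max MPC with bounded additive uncertainties

The setting is that of [1]. The system is
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_k\in\mathbb R^n,\quad w_k\in W=[-\varepsilon,\varepsilon]^q,$$
where $\varepsilon>0$ and $D$ has no zero column. Predictions use $u_j=Kx_j+v_j$, with $\mathbf v=(v_0,\dots,v_{N_c-1})$, $1\le N_c\le N$, and $v_j=0$ for $j\ge N_c$. Write $A_K=A+BK$, $Q^*=Q+K^\top RK$ and $\|x\|_Q^2=x^\top Qx$. The cost is
$$V_N(x,\mathbf v,\mathbf w)=\sum_{j=0}^{N-1}\big(\|x_j\|_Q^2+\|u_j\|_R^2\big)+\|x_N\|_P^2,\qquad Q,R,P\succ0 .$$

Let $X$, $U$ and $\Omega\subseteq X$ be polytopes given by inequalities. The feasible set $\mathcal F(x)$ consists of the $\mathbf v$ for which $x_j\in X$, $u_j\in U$ $(j<N)$ and $x_N\in\Omega$ for all $\mathbf w\in W^N$. It is a polytope whose inequalities are computable in polynomial time, since a linear function is maximized explicitly over a cube. The max function and the optimal cost are
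$$V_N^*(x,\mathbf v)=\max_{\mathbf w\in W^N}V_N(x,\mathbf v,\mathbf w),\qquad J_N^*(x)=\min_{\mathbf v\in\mathcal F(x)}V_N^*(x,\mathbf v).$$
The exact controller is $K_{MPC}(x)=Kx+v_0^*$, where $\mathbf v^*$ is the minimizer. The following conditions are assumed throughout:

- **C1**: $A_Kx+Dw\in\Omega$ for all $x\in\Omega$, $w\in W$.
- **C2**: $K\Omega\subseteq U$.
- **C3**: $P-A_K^\top PA_K\succ Q^*$.

As in [1, Property 1], $\gamma$ denotes any constant such that
$$\|A_Kx+Dw\|_P^2-\|x\|_P^2+\|x\|_{Q^*}^2\le\gamma\varepsilon^2\qquad\forall x\in\mathbb R^n,\ w\in W. \tag{1}$$
It exists because, by C3, the left side is a strictly concave quadratic in $x$.

Errors will be measured in units of $\nu\varepsilon^2$, where $\nu=\max_i(D^\top PD)_{ii}$.

*Property 1:* $\nu\le\gamma$, and $\nu\varepsilon^2\le V_N^*(x,\mathbf v)$ for all $x,\mathbf v$.

*Proof:* Let $w$ be $\varepsilon$ times a coordinate vector, chosen so that $\|Dw\|_P^2=\nu\varepsilon^2$. The first claim is (1) at $x=0$. For the second, average the terminal cost over the two sequences $(0,\dots,0,\pm w)$. ■

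All data are rational. The symbol poly stands for a polynomial in $N$ and in the bit length of the input, which includes $\delta$, $x$ and any given control sequence. This polynomial may depend on $n$ and $\alpha$. The matrices and the numbers of inputs and disturbances are part of the input.

## III. Computational complexity in fixed state dimension

Fixing $n$ does not make the exact problem easy. Below, SETH is the strong exponential time hypothesis.

*Theorem 1:* Fix $n$ and $\beta\ge0$, and let $\delta\in(0,1]$ be part of the input.

1) If $n\ge2$, computing $V_N^*(x,\mathbf v)$ is NP-hard. If also $\beta<(n-1)/2$, then under SETH it cannot be computed within $\delta\nu\varepsilon^2$ in time $\delta^{-\beta}\,\mathrm{poly}$.
2) If $n\ge4$, the same statements hold for $J_N^*(x)$, with $\beta<(n-3)/2$.

The proof is given in Appendix C. The next section matches the bound in the first item.

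## IV. Approximating the max function to any accuracy

By convexity, only the vertices of $W^N$ matter. Let $T=qN$ and list the scalar components of $\mathbf w$ in time order as $\mathrm w_1,\dots,\mathrm w_T\in\{\pm\varepsilon\}$. For $t=jq+i$ with $1\le i\le q$, define:

- $d_t$, the $i$th column of $D$;
- $A_t=A_K$ if $i=1$, and $A_t=I$ otherwise;
- $Q_t=0$ if $i<q$, $Q_t=Q^*$ if $i=q$ and $t<T$, and $Q_T=P$.

With $\xi_0=0$ and $\xi_t=A_t\xi_{t-1}+d_t\mathrm w_t$,
$$V_N(x,\mathbf v,\mathbf w)=V_N(x,\mathbf v,0)+\sum_{t=1}^T\big(h_t\mathrm w_t+\|\xi_t\|_{Q_t}^2\big), \tag{2}$$
where $h$ is linear in $(x,\mathbf v)$.

Put $\Pi_T=P$ and $\Pi_{t-1}=Q_{t-1}+A_t^\top\Pi_tA_t$, and write $\|\cdot\|_t=\|\cdot\|_{\Pi_t}$. By C3 and induction, $0\prec\Pi_t\preceq P$. Hence $\|d_t\|_t\le\sqrt\nu$. Moreover, $\|A_t\xi\|_t\le\|\xi\|_{t-1}$ for $t\ge2$, so
$$\|A_t\xi_{t-1}\|_t\le T\varepsilon\sqrt\nu,\qquad \|\xi_t\|_t\le T\varepsilon\sqrt\nu . \tag{3}$$
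These bounds involve neither a stability margin nor a condition number.

The pruning uses the following lemma, proved in Appendix A. It is a form of the kernel construction in [13] that also supplies a short certificate for each function.

*Lemma 1:* Fix an integer $m\ge0$ and $\alpha>0$, and let $Y=[-1,1]^m$. Let $g_a$, $a\in S$, be finitely many rational affine functions with $\|\nabla g_a-\nabla g_b\|_1\le\omega$ for all $a,b$. Let $0<\eta\le\omega$ and $E=\omega/\eta$. One can compute lists $L_a\subseteq S$ such that
$$g_a\le\max_{b\in L_a}g_b+\eta\ \text{ on }Y,\qquad |L_a|=O(E^\alpha),\qquad \Big|\bigcup_aL_a\Big|=O(E^{m/2+\alpha}).$$
This takes $O(|S|E^\alpha)$ operations on numbers of polynomial length.

*Property 2:* Fix $n\ge1$ and $\alpha>0$. Given $x$, $\mathbf v$ and $0<\sigma\le\nu$, a vertex $\hat{\mathbf w}$ with
$$V_N(x,\mathbf v,\hat{\mathbf w})\ge V_N^*(x,\mathbf v)-\sigma\varepsilon^2$$
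can be computed in time $(\nu/\sigma)^{(n-1)/2+\alpha}\,\mathrm{poly}$.

*Proof:* Set $\eta=\sigma\varepsilon^2/T$. We build sets $S_t\subseteq\{\pm\varepsilon\}^t$ of prefixes, starting with the empty prefix. For $a\in S_{t-1}$, define along $a$
$$e_a=A_t\xi_{t-1},\qquad f_a=\sum_{r<t}\big(h_r\mathrm w_r+\|\xi_r\|^2_{Q_r}\big),\qquad \ell_a(p)=f_a+p^\top e_a .$$

*Coordinates.* Complete $d_t$ to a rational $\Pi_t$-orthogonal basis $b_1,\dots,b_{n-1},d_t$. Scale the $b_l$ by powers of two so that $\nu\le\|b_l\|_t^2<4\nu$. Describe $p\in\mathbb R^n$ by the affine coordinates
$$y_l=\frac{p^\top b_l}{8T\nu\varepsilon}\quad(l<n),\qquad z=h_t+p^\top d_t .$$
Let $g_a(y)$ be the restriction of $\ell_a$ to $z=0$. By (3), the coefficient of $b_l$ in $e_a$ has absolute value at most $T\varepsilon$. Lemma 1 therefore applies with $m=n-1$ and $\omega=16nT^2\nu\varepsilon^2$, so that $E=16nT^3\nu/\sigma$. Let $\Lambda$ be the union of its lists.

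*Extension rule.* For $a\in\Lambda$, put both $(a,\varepsilon)$ and $(a,-\varepsilon)$ in $S_t$. For $a\notin\Lambda$, consider
$$Z_a=\{(y,z)\in Y\times\mathbb R:\ \ell_a>\ell_b+\eta\ \text{ for all }b\in L_a\}.$$
This set is convex and, by Lemma 1, misses $z=0$. Thus $z$ has constant sign on it, and a linear program finds that sign. Extend $a$ only by $\varepsilon$ times this sign, or by $-\varepsilon$ if $Z_a$ is empty.

For every $p$ with $y\in Y$, every $a\in S_{t-1}$ and $\mathrm w=\pm\varepsilon$, there is $(b,\mathrm w')\in S_t$ such that
$$\ell_b(p)+\mathrm w'z\ge\ell_a(p)+\mathrm wz-\eta. \tag{4}$$
Indeed, if $a\in\Lambda$ or $(y,z)\in Z_a$, take $b=a$. Otherwise take $b\in L_a$ with $\ell_b(p)\ge\ell_a(p)-\eta$. In each case an extension of $b$ with $\mathrm w'z=\varepsilon|z|$ was kept.

*Error.* Take a vertex of largest cost among those with a prefix in $S_{t-1}$. Let $a$ be this prefix and $\mathrm w$ the next entry, and fix the later entries. As a function of $(a,\mathrm w)$, the cost (2) is a constant plus $f_a+h_t\mathrm w+\phi(e_a+d_t\mathrm w)$, where
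$$\phi(\xi)=\|\xi\|_t^2+2\sum_{r>t}\mathrm w_r\,d_r^\top\Pi_rA_r\cdots A_{t+1}\xi .$$
Let $p=\nabla\phi(e_a+d_t\mathrm w)$. By (3) and the two bounds preceding it,
$$|p^\top b_l|\le4T\varepsilon\sqrt\nu\,\|b_l\|_t\le8T\nu\varepsilon,$$
so $y\in Y$. Replace $(a,\mathrm w)$ by the pair $(b,\mathrm w')$ from (4). Since $\phi$ is convex, the change in cost is at least
$$\ell_b(p)+\mathrm w'z-\ell_a(p)-\mathrm wz\ge-\eta.$$
Each step thus loses at most $\eta$. The best element $\hat{\mathbf w}$ of $S_T$ is within $T\eta=\sigma\varepsilon^2$ of the maximum.

*Time.* Since $|S_t|\le|S_{t-1}|+|\Lambda|$, every $S_t$ has $O(TE^{(n-1)/2+\alpha})$ elements. Each costs $E^{O(\alpha)}\mathrm{poly}$ to process. The numbers $e_a,f_a$ are determined by the prefix and have polynomial length. As $\alpha$ is arbitrary, the claim follows. ■

## V. Minimization of the modified functional

Using the vertex from Property 2, define
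$$\tilde V_N^*(x,\mathbf v)=V_N(x,\mathbf v,\hat{\mathbf w})+\sigma\varepsilon^2.$$
This functional satisfies the approximation condition of [1], with $\sigma$ now chosen by the designer:

- **C4**: $V_N^*(x,\mathbf v)\le\tilde V_N^*(x,\mathbf v)\le V_N^*(x,\mathbf v)+\sigma\varepsilon^2$.

It need not be convex, but $\hat{\mathbf w}$ provides valid cutting planes for $V_N^*$.

*Property 3:* If $\mathcal F(x)\neq\emptyset$, then polynomially many evaluations of $\tilde V_N^*$ and polynomial additional time produce $\hat{\mathbf v}\in\mathcal F(x)$ with
$$\tilde V_N^*(x,\hat{\mathbf v})\le J_N^*(x)+3\sigma\varepsilon^2. \tag{5}$$

*Proof:* We use the central-cut ellipsoid method [15, Section 3.2] in the following form. Suppose a closed convex set lies in a known ball and contains a ball whose radius is at least a known positive number. Suppose each query point is either accepted or separated from the set by a hyperplane. Then some point is accepted within a number of steps polynomial in the dimension and the encoding lengths of the radii. The query points have polynomial length.

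Work in the affine hull of $\mathcal F(x)$, found by linear programming. If it is a single point, return that point. Otherwise $\mathcal F(x)$ has inner and outer radii of polynomial length in this hull.

For a level $\zeta$, run the method on $\mathcal F_\zeta=\{\mathbf v\in\mathcal F(x):V_N^*(x,\mathbf v)\le\zeta\}$. Separate an infeasible query by a violated constraint. Accept a feasible query if $V_N(x,\mathbf v,\hat{\mathbf w})\le\zeta$. Otherwise the gradient of $V_N(x,\cdot,\hat{\mathbf w})$ separates it from $\mathcal F_\zeta$, or vanishes and shows that $\mathcal F_\zeta$ is empty.

Let $\bar V\ge\sigma\varepsilon^2$ be an upper bound of polynomial length for $V_N^*$ on $\mathcal F(x)$, and put $\lambda=\sigma\varepsilon^2/\bar V$. If $\zeta\ge J_N^*(x)+\sigma\varepsilon^2$, convexity gives
$$(1-\lambda)\mathbf v^*+\lambda\mathcal F(x)\subseteq\mathcal F_\zeta,$$
so a point is accepted within a known polynomial number of steps. Failure to accept therefore proves $\zeta<J_N^*(x)+\sigma\varepsilon^2$. Bisection on $[0,2\bar V]$ yields a point accepted at a level $\zeta\le J_N^*(x)+2\sigma\varepsilon^2$, which gives (5). ■

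## VI. Proposed controller: stability and accuracy

Choose $\delta\in(0,1]$ and set $\sigma=\delta\nu/4$. At time $k$ the controller proceeds as follows.

1) Compute $\hat{\mathbf v}_k$ from Property 3. If $k=0$, set $\mathbf v_0=\hat{\mathbf v}_0$.
2) If $k\ge1$, form $\mathbf v_k^s$ by deleting the first entry of $\mathbf v_{k-1}$ and appending $0$. Set $\mathbf v_k=\hat{\mathbf v}_k$ if
$$\tilde V_N^*(x_k,\hat{\mathbf v}_k)\le\tilde V_N^*(x_k,\mathbf v_k^s)-\sigma\varepsilon^2, \tag{6}$$
and $\mathbf v_k=\mathbf v_k^s$ otherwise.
3) Apply $u_k=Kx_k+(\mathbf v_k)_0$.

Let $\mathcal V_k=V_N^*(x_k,\mathbf v_k)$ be the true worst-case cost of the chosen sequence.

*Theorem 2 (main result):* In the setting of Section II, with C1–C3, let $\mathcal F(x_0)\ne\emptyset$. For every disturbance sequence in $W$, the following hold at all times.

1) **Feasibility.** $\mathbf v_k\in\mathcal F(x_k)$. In particular, $x_k\in X$ and $u_k\in U$.
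2) **Accuracy.**
$$\mathcal V_k\le J_N^*(x_k)+\delta\nu\varepsilon^2\le(1+\delta)J_N^*(x_k),\qquad \|u_k-K_{MPC}(x_k)\|_R^2\le\delta\nu\varepsilon^2 .$$
3) **Decrease.**
$$\mathcal V_k-\mathcal V_{k+1}\ge\|x_k\|_Q^2+\|u_k\|_R^2-\gamma\varepsilon^2 .$$
4) **Ultimate bound.** Let $\theta>\gamma\varepsilon^2$, and let $\bar J_\theta$ be the supremum of $J_N^*$ over the feasible states with $\|x\|_Q^2\le\theta$. If $k\ge\mathcal V_0/(\theta-\gamma\varepsilon^2)$, then
$$\|x_k\|_Q^2\le J_N^*(x_k)\le\bar J_\theta+(1+\delta)\gamma\varepsilon^2 .$$
5) **Complexity.** For fixed $n$ and $\alpha>0$, each control action is computed in time $\delta^{-(n-1)/2-\alpha}\,\mathrm{poly}$.

The proof is in Appendix B, which also justifies two variants.

*Remark 1:* If the test (6) is omitted and $\mathbf v_k=\hat{\mathbf v}_k$ always, the controller is a static feedback. Items 1, 2 and 5 remain true. Item 3 holds for $J_N^*(x_k)$ in place of $\mathcal V_k$, with $(1+\delta)\gamma$ in place of $\gamma$.

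*Remark 2:* Items 1 and 3 use only C4 and the feasibility of $\hat{\mathbf v}_k$. The test (6) therefore also removes $\sigma$ from the decrease inequality for the four functionals of [1], in every state dimension.

## VII. Conclusions

For fixed state dimension, the min-max controller can be approximated arbitrarily well in polynomial time, with no loss in its decrease inequality. Under SETH, $(n-1)/2$ is the optimal accuracy exponent for additive approximation of the max function. For the optimal cost, the exponent lies between $(n-3)/2$ and $(n-1)/2$. The constants and the degree of the polynomial grow with $n$, and no claim is made about numerical speed. The modifications of [1] retain the advantage of being polynomial in $n$.

## Appendix

### A. Proof of Lemma 1

For $m=0$, let every list consist of one and the same maximizer. Assume $m\ge1$. The constants $C_1,C_2,C$ below depend only on $m$.

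*Enclosing boxes.* We first recall a standard greedy construction. Given a finite nonempty set $\mathcal C\subset\mathbb R^m$, choose $c_0\in\mathcal C$. For $l=1,\dots,m$, choose $c_l\in\mathcal C$ farthest from the affine hull of its predecessors, taking $c_l=c_0$ once that distance is zero.

Write any $c\in\mathcal C$ as $c_0+\sum_l\lambda_l(c_l-c_0)$, with $\lambda_l=0$ when $c_l=c_0$. Let $o_l$ be the component of $c_l-c_0$ orthogonal to the earlier differences. By the choice of $c_l$, we have $|o_l^\top(c'-c_0)|\le\|o_l\|_2^2$ for all $c'\in\mathcal C$. Hence $|\lambda_l|\le1+\sum_{j>l}|\lambda_j|$, so $|\lambda_l|\le2^m$.

Consequently, the map $\psi(y)=c_0+2^m\sum_ly_l(c_l-c_0)$ satisfies
$$\operatorname{conv}\mathcal C\subseteq\psi(Y),\qquad \max_Y|u\circ\psi|\le C_1\max_l|u(c_l)|\quad\text{for all affine }u, \tag{7}$$
with $C_1=1+m2^{m+1}$. It is found in $O(|\mathcal C|)$ rational operations.

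*One refinement step.* Call $\omega$ the spread of the family. Let $r$ be a positive integer and $\kappa=r^{-2}$. Form a list $L$ by selecting a maximizer of the family at each point of $(\kappa\mathbb Z)^m\cap Y$, and put $F=\max_{b\in L}g_b$. Every $y\in Y$ is within $\kappa$ of a grid point in the maximum norm, so
$$g_b\le F+\kappa\omega\quad\text{on }Y,\text{ for all }b\in S. \tag{8}$$

Let $Y_a=\{y\in Y:g_a(y)\ge F(y)\}$. Indices with $Y_a=\emptyset$ need no further treatment. For each other index, apply the greedy construction to the vertices of the polytope $Y_a$. Let $y_a\in Y_a$ be the average of the resulting $m+1$ points. Fix $a_0\in S$ and define
$$z_a=y_a+(\nabla g_a-\nabla g_{a_0})/\omega\in[-2,2]^m.$$
Divide $[-2,2]^m$ into $(4r)^m$ cells of side $1/r$, and group the indices by the cell containing $z_a$.

Let $a,b$ be in one group and put $u_{ab}=g_a-g_b+\kappa\omega$. By (8), $u_{ab}\ge0$ on $Y_a$. The inequality $4s^\top t\le\|s+t\|_2^2$ gives
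$$
\begin{aligned}
u_{ab}(y_a)+u_{ba}(y_b)&=2\kappa\omega+(\nabla g_a-\nabla g_b)^\top(y_a-y_b)\\
&\le2\kappa\omega+\tfrac\omega4\|z_a-z_b\|_2^2\le(m+2)\kappa\omega .
\end{aligned}
$$
Both terms on the left are nonnegative, so $u_{ab}(y_a)\le(m+2)\kappa\omega$. At each of the $m+1$ points averaged to form $y_a$, the value of $u_{ab}$ lies in $[0,(m+1)u_{ab}(y_a)]$. By (7),
$$|g_a-g_b|\le C_2\kappa\omega\quad\text{on }Y_a .$$
It follows that any two functions of the group differ by at most $2C_2\kappa\omega$ on every $Y_a$ belonging to that group.

Apply the greedy construction again, now to the vertices of all these $Y_a$ together. The resulting $\psi(Y)$ contains every $Y_a$ of the group. By (7), the functions $g_a\circ\psi$ of the group differ pairwise by at most $C\kappa\omega$ on $Y$, where $C=2C_1C_2$. Since $\|\nabla u\|_1\le\max_Y|u|$ for affine $u$, they form a family of spread $C\kappa\omega$.

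*Recursion.* Fix a depth $k$, and take the least $r$ with $r^{2k}\ge C^kE$. Apply the refinement step recursively to each nonempty group, for $k$ levels. A group at the last level has spread $(C\kappa)^k\omega\le\eta$. Give it the one-element list consisting of a maximizer at $0$. That function, increased by $\eta$, dominates the group on $Y$.

Let $L_a$ be the union of the lists of all groups containing $a$, including the initial family. At any $y\in Y$, either $g_a(y)<F(y)$ or $y\in Y_a\subseteq\psi(Y)$. Induction from the last level upward gives $g_a\le\max_{b\in L_a}g_b+\eta$ on $Y$.

There are $O((4r)^{mk})=O(E^{m/2})$ groups. Each has a list of at most $(2r^2+1)^m=O(E^{m/k})$ elements. Each index lies in at most one group per level, where it costs $r^{O(m^2)}=O(E^{O(m^2)/k})$ operations, including the enumeration of vertices. A large constant $k$ gives the stated bounds.

Finally, vertices solve $m\times m$ linear systems, and each $\psi$ uses $m+1$ of them. Bit lengths therefore grow by only a constant factor at each of the $k$ levels. ■

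### B. Proof of Theorem 2

(1) Let $\mathbf v\in\mathcal F(x)$, $u=Kx+v_0$ and $x^+=Ax+Bu+Dw$ with $w\in W$. Let $\mathbf v^s$ be the shift of $\mathbf v$. Given $\mathbf w'\in W^N$, put $\mathbf w=(w,w_0',\dots,w_{N-2}')$. The predictions for $(x^+,\mathbf v^s,\mathbf w')$ and $(x,\mathbf v,\mathbf w)$ satisfy $x_j'=x_{j+1}$ for $j<N$ and $u_j'=u_{j+1}$ for $j<N-1$.

In particular, $x_{N-1}'\in\Omega\subseteq X$. Then $u_{N-1}'=Kx_{N-1}'\in U$ by C2, and $x_N'\in\Omega$ by C1. Hence $\mathbf v^s\in\mathcal F(x^+)$, and item 1 follows by induction. This shift argument is the one used in [1].

(2) We first show that $\mathcal V_k\le J_N^*(x_k)+4\sigma\varepsilon^2$. If $\mathbf v_k=\hat{\mathbf v}_k$, this follows from C4 and (5). Otherwise (6) fails, and
$$\mathcal V_k\le\tilde V_N^*(x_k,\mathbf v_k^s)<\tilde V_N^*(x_k,\hat{\mathbf v}_k)+\sigma\varepsilon^2\le J_N^*(x_k)+4\sigma\varepsilon^2 .$$
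Since $4\sigma=\delta\nu$, this is the additive bound. Property 1 gives the relative bound.

The function $V_N^*(x,\mathbf v)-\|Kx+v_0\|_R^2$ is convex in $\mathbf v$. Optimality of $\mathbf v^*$ therefore implies
$$V_N^*(x,\mathbf v)-J_N^*(x)\ge\|v_0-v_0^*\|_R^2\qquad\forall\mathbf v\in\mathcal F(x),$$
which gives the bound on the input.

(3) In the notation of part (1),
$$
\begin{aligned}
V_N(x^+,\mathbf v^s,\mathbf w')-V_N(x,\mathbf v,\mathbf w)={}&-\|x\|_Q^2-\|u\|_R^2+\|x_N\|_{Q^*}^2\\
&+\|A_Kx_N+Dw_{N-1}'\|_P^2-\|x_N\|_P^2 .
\end{aligned}
$$
Using inequality (1) and maximizing over $\mathbf w'$,
$$V_N^*(x^+,\mathbf v^s)\le V_N^*(x,\mathbf v)-\|x\|_Q^2-\|u\|_R^2+\gamma\varepsilon^2. \tag{9}$$
When (6) holds, C4 gives $V_N^*(x_k,\hat{\mathbf v}_k)\le V_N^*(x_k,\mathbf v_k^s)$. Thus $\mathcal V_k\le V_N^*(x_k,\mathbf v_k^s)$ for either outcome of the test, and (9) proves item 3.

For Remark 1, combine (9) with $J_N^*(x^+)\le V_N^*(x^+,\mathbf v^s)$, item 2 and $\nu\le\gamma$.

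(4) Whenever $\|x_k\|_Q^2>\theta$, the nonnegative quantity $\mathcal V_k$ decreases by more than $\theta-\gamma\varepsilon^2$. Hence $\|x_{k_0}\|_Q^2\le\theta$ for some $k_0\le\mathcal V_0/(\theta-\gamma\varepsilon^2)$.

At any time with $\|x_k\|_Q^2\le\theta$, items 2 and 3 bound both $\mathcal V_k$ and $\mathcal V_{k+1}$ by $\bar J_\theta+(\delta\nu+\gamma)\varepsilon^2$. At all other times $\mathcal V_k$ decreases. The bound therefore holds for all $k\ge k_0$. Now use $\|x_k\|_Q^2\le J_N^*(x_k)\le\mathcal V_k$ and $\nu\le\gamma$.

(5) This follows from Properties 2 and 3, with $\nu/\sigma=4/\delta$. ■

### C. Proof of Theorem 1

Take $k=n-1$ for item 1 and $k=n-3$ for item 2. Given nonzero vectors $a_1,\dots,a_r\in\mathbb Z^k$ and an integer $\bar a\ge\max_i\|a_i\|_2$, let
$$\Delta=\min_{z\in\{\pm1\}^r}\Big\|\sum_iz_ia_i\Big\|_2^2.$$
We construct, in polynomial time, a control problem that decides whether $\Delta=0$ or $\Delta\ge1$.

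*Step 1: the plant.* Put $N=rG$ and $\Theta=256rN\bar a$, where $G\ge2$ is the least integer with $2^G\ge256r^2\Theta^2$. Then $G=O(\log(2r\bar a))$. Set $\rho=1-1/N$, $\varepsilon=1$, $N_c=N$ and
$$A=\operatorname{diag}(\rho I_k,\tfrac12),\quad K=0,\quad P=I,\quad Q=\tfrac12(I-A^2),\quad R=I .$$
Condition C3 holds. Conditions C1 and C2 hold with $X=\Omega$ and $U$ sufficiently large cubes centered at $0$.

The part of the cost that depends on the disturbance is $\mathbf w^\top M\mathbf w+h^\top\mathbf w$. Index the entries of $\mathbf w$ by a time $j$ and a column $d_c$ of $D$. For $j\ge j'$,
$$M_{(j,c),(j',c')}=d_c^\top P_{j+1}A^{j-j'}d_{c'},\qquad P_j=\tfrac12\big(I+A^{2(N-j)}\big). \tag{10}$$

There are $2r$ columns $c=(i,l)$, with $l\in\{0,1\}$. Call position $(j,c)$ *active* if $j=j_c:=(i-1)G+l$. At most one position is active at each time.

Let $\mu_j=\frac12(\rho^{2j}+\rho^{2N-2})\in(0,1]$. Since $\rho^N\ge1/4$, we have $\mu_j-\mu_{j+1}\ge1/(32N)$ for $j<N$. With $j=(i-1)G$, define
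$$\chi_{i,1}=\frac{1+\mu_j}{\mu_j-\mu_{j+1}},\qquad \chi_{i,0}=1-\chi_{i,1}.$$
Then $0<|\chi_c|\le64N$ and
$$\chi_{i,0}+\chi_{i,1}=1,\qquad \mu_j\chi_{i,0}+\mu_{j+1}\chi_{i,1}=-1. \tag{11}$$
Take $d_c=(\chi_c\rho^{j_c}a_i,\ \theta_c)$, with integers $\theta_c\in[\Theta,2\Theta]$ chosen so that no two columns are parallel. This is possible because each earlier column excludes at most one value of $\theta_c$.

*Step 2: the active positions.* Let $\hat M$ be the submatrix of $M$ on the active positions. By (10), for $j_c\ge j_{c'}$, the first $k$ coordinates contribute
$$\mu_{j_c}\chi_c\chi_{c'}\,a_i^\top a_{i'}$$
to $\hat M_{cc'}$. This is at most $\Theta^2/(16r^2)$ in absolute value.

The last coordinate contributes at least $\Theta^2/4$ between $(i,0)$ and $(i,1)$. For $i\ne i'$ it contributes at most $8\Theta^22^{-G}$ per entry, and at most $1/8$ over all such entries.

Suppose $y\in\{\pm1\}^{2r}$ has $y_{i,0}\ne y_{i,1}$. Reversing $y_{i,1}$ increases $y^\top\hat My$ by at least
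$$4\Big(\frac{\Theta^2}4-\frac{2r\Theta^2}{16r^2}-\frac18\Big)>0.$$
Every maximizer therefore has $y_{i,0}=y_{i,1}=z_i$ for all $i$. For such vectors, (11) shows that the first $k$ coordinates contribute $-2z_iz_{i'}a_i^\top a_{i'}$ for each pair $i>i'$. The terms with $i=i'$ are constant. Thus, for a constant $C_0$ computable in polynomial time,
$$\Big|\max_yy^\top\hat My-(C_0-\Delta)\Big|\le\tfrac18. \tag{12}$$

*Step 3: the inactive positions.* Suppose that signs $s_f$ are assigned to the inactive positions $f$, and that
$$s_fh_f>2\sum_{f'}|M_{ff'}|,\qquad h_{(j_c,c)}=\hat h_c:=-2\sum_{f\text{ inactive}}M_{(j_c,c),f}\,s_f, \tag{13}$$
where $f'$ ranges over all positions. The first condition forces $\mathrm w_f=s_f$ at every maximizing vertex, since otherwise reversing $\mathrm w_f$ increases the cost. The second cancels the terms linear in the active entries. The maximum then equals $\max_yy^\top\hat My$ plus a computable constant. We now realize (13).

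For item 1, take $B=I$ and $x=0$. The nominal states $\bar x_1,\dots,\bar x_N$ can be prescribed freely through $\mathbf v$. Also $h_{(j,c)}=2\lambda_j^\top d_c$, where
$$\lambda_{N-1}=\bar x_N,\qquad \lambda_j=Q\bar x_{j+1}+A\lambda_{j+1}.$$
Since $Q$ is invertible, the $\lambda_j$ can be prescribed freely too.

For each $j$, choose $b_j$ orthogonal to the active column, if there is one, and to no other column. Such a vector is obtained by projecting $(1,\tau,\dots,\tau^{n-1})$ orthogonally to the active column, for some integer $0\le\tau\le2rn$. Indeed, each other column excludes at most $n-1$ values of $\tau$. Set
$$s_{(j,c')}=\operatorname{sign}(b_j^\top d_{c'}),\qquad \lambda_j=Hb_j+\frac{\hat h_c}{2\|d_c\|_2^2}\,d_c,$$
where $c$ is the column active at time $j$. The last term is omitted if there is none. A sufficiently large $H$, of polynomial length, gives (13).

For item 2, take $B=0$, so that $J_N^*(x)=V_N^*(x,0)$. Append two state coordinates with diagonal entries $1/2$ and $1/8$ in $A$, keeping the formulas for $P$ and $Q$. Let $x=(0,\dots,0,H',H')$, and append a pair $e_c/H'$ to column $d_c$. Then $h_{(j,c)}=F_je_{c,1}+F'_je_{c,2}$, where
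$$F_j=2^{-j-1}\big(1+4^{-(N-j-1)}\big),\qquad F'_j=8^{-j-1}\big(1+64^{-(N-j-1)}\big).$$
The ratio $F_j/F'_j$ lies in $[4^{j+1},2\cdot4^{j+1})$, so it is strictly increasing. Set
$$s_{(j,c)}=\operatorname{sign}(j-j_c),\qquad e_c=H\,(F'_{j_c},-F_{j_c})+(\hat h_c/F_{j_c},\,0).$$
For large $H$, (13) holds with the matrix $M$ of Step 1. Next choose $H'$ so large that the appended coordinates change $\mathbf w^\top M\mathbf w$ by at most $1/8$ on the cube, and $\nu$ by at most $1$. Both numbers have polynomial length. Enlarge $X=\Omega$ so that it contains $x$ and satisfies C1.

In both cases the quantity to be computed is within $1/4$ of a known constant minus $\Delta$, and $\nu\le6\Theta^2$. An estimate with error $1/8$ decides whether $\Delta=0$. This corresponds to
$$1/\delta=8\nu=O(r^4G^2\bar a^2). \tag{14}$$
Deciding whether $\Delta=0$ contains PARTITION, which proves the NP-hardness claims.

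*Step 4: the exponent.* By [16], under SETH there is no $c>0$ for which SUBSET SUM, with $r_0$ positive integers and target $\mathsf t$, can be solved in time $\mathsf t^{1-c}2^{o(r_0)}$.

Given such an instance, discard the integers larger than $\mathsf t$. Write the others in base $\mathsf b=\lfloor\mathsf t^{1/k}\rfloor+1$, obtaining digit vectors $a_i\in\mathbb Z^k$. A subset sums to $\mathsf t$ exactly when the sum $u$ of its digit vectors satisfies $\sum_lu_l\mathsf b^{l-1}=\mathsf t$. Here $0\le u_l<r_0\mathsf b$, and each coordinate is determined modulo $\mathsf b$ by the preceding ones. There are thus at most $r_0^k$ candidates for $u$, and they can be listed in polynomial time.

For each candidate, add the vector $\sum_ia_i-2u$ to the family, unless it is zero. By the symmetry $z\mapsto-z$, the resulting family has $\Delta=0$ exactly when some subset of the digit vectors sums to $u$.

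These families have $\bar a=O(r_0\mathsf t^{1/k})$. By (14), an algorithm running in time $\delta^{-\beta}\mathrm{poly}$ would solve SUBSET SUM in time $\mathsf t^{2\beta/k}$ times a polynomial in $r_0$ and $\log\mathsf t$. For $\beta<k/2$, this contradicts SETH. ■
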